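\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\eps}{\varepsilon}
\newcommand{\MDA}{\mathsf{MinDisAgree}}
\newcommand{\MA}{\mathsf{MaxAgree}}
\newcommand{\cP}{\mathsf{P}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\RP}{\mathsf{RP}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\one}{\mathbf{1}}

\title{Deterministic Fully Polynomial Approximation of Correlation Clustering Needs Nearly $nk$ Same-Cluster Queries Unless $\mathsf{P}=\mathsf{NP}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Ailon, Bhattacharya and Jaiswal (LATIN 2018) studied correlation clustering of $n$ vertices into at most $k$ clusters with a \emph{same-cluster} oracle, which answers according to an arbitrary fixed optimal clustering. They gave a randomized fully polynomial $(1+\eps)$-approximation scheme that makes $\poly(k/\eps)\log n$ queries. We show that it cannot be derandomized unless $\cP=\NP$.

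Assume $\cP\neq\NP$ and fix $\gamma>0$. We prove that every deterministic fully polynomial scheme needs more than $nk^{1-\gamma}$ queries in the worst case, even when $\eps\ge k^{-3-\gamma}$ and $n$ exceeds any fixed power of $k$. This is nearly tight, because $nk$ queries reveal the whole optimal clustering. With $\eps\ge n^{-\gamma}$, such a scheme needs $n^{1-\gamma}$ queries for every fixed $k\ge3$, and $n^{1/2-\gamma}$ for $k=2$. When disagreements are minimised, $\eps$ is a small constant and $k$ is part of the input, deterministic polynomial time algorithms need $\Omega(n/k)$ queries. We complement this with a deterministic scheme that makes $O(n/\eps^2+k^2/\sqrt\eps)$ queries. Earlier lower bounds for this problem assumed the Exponential Time Hypothesis and did not grow with $n$ for given $k$ and $\eps$.
\end{abstract}

\section{Introduction}

An instance of correlation clustering is a complete graph on $n$ vertices in which each pair is labelled positive or negative. The \emph{cost} of a clustering is the number of positive pairs that it separates plus the number of negative pairs that it keeps together. A \emph{$k$-clustering} has at most $k$ clusters. The problem $\MDA[k]$ asks for a $k$-clustering of minimum cost, and we write $\OPT$ for this cost. The problem $\MA[k]$ maximises the number of agreements, which is $\binom n2$ minus the cost.

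Bansal et al.~\cite{BBC} introduced these objectives. With no bound on $k$, the minimisation problem is $\mathsf{APX}$-hard~\cite{CGW}. For fixed $k$, Giotis and Guruswami~\cite{GG} gave a PTAS, and Karpinski and Schudy~\cite{KS} reduced its running time to $n^22^{O(k^6/\eps^2)}$.

In the semi-supervised active clustering (SSAC) framework of Ashtiani et al.~\cite{AKB}, the algorithm may ask an oracle whether two vertices share a cluster. As in~\cite{ABJ}, the oracle follows one fixed optimal $k$-clustering, and the guarantees of the algorithm must hold whichever one that is. A \emph{query-FPTAS} is an algorithm in this framework that returns a $(1+\eps)$-approximate $k$-clustering in time polynomial in $n$, $k$ and $1/\eps$. The trivial query-FPTAS compares each vertex with one member of every cluster found so far. It is deterministic and makes at most $nk$ queries. Querying a random sample does far better.

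\begin{theorem}[Ailon, Bhattacharya and Jaiswal~\cite{ABJ}]\label{thm:abj}
$\MDA[k]$ has a randomized query-FPTAS that makes $O(k^{14}\eps^{-6}\log k\log n)$ queries and succeeds with high probability.
\end{theorem}

One might expect the randomness to be removable. The algorithm sees every label and has polynomial time in which to choose a representative sample. The usual method of trying all seeds of a pseudorandom generator does not apply, however, because each seed costs new queries. We show that no method applies. Among deterministic schemes, the trivial one is nearly optimal.

\begin{theorem}[Main result: Lower bound]\label{thm:main}
Assume $\cP\ne\NP$, and fix $\gamma>0$ and $a\ge1$. No deterministic query-FPTAS for $\MDA[k]$ or $\MA[k]$ makes at most $nk^{1-\gamma}$ queries on all inputs with $n\ge k^a$ and $\eps\ge k^{-3-\gamma}$.
\end{theorem}

In particular, no deterministic scheme makes $\poly(k/\eps)\,n^{1-\gamma}$ queries. The authors of~\cite{ABJ} asked for unconditional lower bounds. For algorithms allowed arbitrary polynomial time, our assumption is the weakest possible, since no queries are needed if $\cP=\NP$.

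In Theorem~\ref{thm:main} both $k$ and $1/\eps$ grow. Randomness is still needed if either one is fixed.

\begin{theorem}[Fixed $k$]\label{thm:fixedk}
Assume $\cP\neq\NP$, and fix $k\ge2$ and $\gamma>0$. Let $q(n)=n^{1-\gamma}$ if $k\ge3$, and $q(n)=n^{1/2-\gamma}$ if $k=2$. No deterministic query-FPTAS for $\MDA[k]$ or $\MA[k]$ makes at most $q(n)$ queries on all inputs with $\eps\ge n^{-\gamma}$.
\end{theorem}

\begin{theorem}[Fixed $\eps$]\label{thm:fixedeps}
There are constants $\eps_0,\kappa>0$ with the following property. Fix a rational $\eps\in(0,\eps_0]$ and $a\ge1$. Consider a polynomial time $(1+\eps)$-approximation algorithm for $\MDA[k]$ in the SSAC framework, on inputs with $n\ge k^a$.
\begin{enumerate}
\item If it is deterministic and makes at most $\kappa n/k$ queries, then $\cP=\NP$.
\item If it is randomized, fails with probability at most $\delta=\delta(n)\in(0,1/4]$, and always makes at most $\kappa\min\{n/k,\ \eps^{-1/2}\ln(1/\delta)\}$ queries, then $\NP=\RP$.
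\end{enumerate}
Both statements hold even if the output may have any number of clusters and the optimal $k$-clusterings are promised to be optimal among all clusterings.
\end{theorem}

Since $a$ is arbitrary, the first statement gives a bound of $n^{1-\gamma}$ for constant $\eps$ and $k\le n^\gamma$. The next theorem nearly matches it. It also shows that, for $n\geq k^2$, Theorem~\ref{thm:main} needs $\eps$ to be polynomially small in $k$.

\begin{theorem}[Upper bound]\label{thm:upper}
For $k\ge2$ and $0<\eps\le1$, both $\MDA[k]$ and $\MA[k]$ have a deterministic query-FPTAS that makes $O(n/\eps^2+k^2/\sqrt\eps)$ queries.
\end{theorem}

The lower bounds are the main contribution, and we prove them first, in Section~\ref{sec:lower}. In our instances every good clustering displays a solution to an $\NP$-hard problem, but there is great freedom in which vertices display it. A polynomial time adversary can therefore answer many queries without knowing a solution, and still be consistent with some optimal clustering. For Theorem~\ref{thm:main}, the solution sits in a single cluster and the other $k-1$ clusters serve as places in which to put heavily queried vertices. Section~\ref{sec:upper} proves the upper bound.

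\paragraph{Related Works.}
The closest result is the $\Omega(k/\poly\log k)$ lower bound of~\cite{ABJ} for a small constant $\eps$, under the Exponential Time Hypothesis (ETH). With no bound on the number of clusters, Saha and Subramanian~\cite{SS} ruled out $o(\OPT)$ queries under Gap-ETH, and Kushagra et al.~\cite{KBI} proved an $\Omega(n)$ bound for a promise variant under ETH. These results come from running time lower bounds, by trying all $2^q$ answers to $q$ queries. That argument treats deterministic and randomized algorithms alike. It yields at most the logarithm of the running time without queries, which is $O(k^6/\eps^2+\log n)$ for the randomized scheme of~\cite{KS}. Refutations of ETH have also been announced recently (see~\cite{MIT}). Our results do not depend on it.

Learning an entire partition with $k$ parts deterministically takes exactly $(k-1)n-\binom k2$ queries. The algorithm is due to Reyzin and Srivastava~\cite{RS} and the lower bound to Liu and Mukherjee~\cite{LM}. That bound does not carry over to our setting, where the labels are visible and any near-optimal clustering is acceptable. Our adversary does borrow from this literature. Committing only to heavily queried vertices and classes, and rearranging the others by swaps, is the method of Devanny et al.~\cite{DGJ}. The use of Hadamard matrices to imitate zero weights, which we need for $k=2$, appears in Roth and Viswanathan~\cite{RV}. Lower bounds such as~\cite{BCPV,GHP} count accesses to the input labels, which are free here.

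\section{Query Lower Bounds}\label{sec:lower}

We first record how an efficient adversary gives a lower bound.

\begin{lemma}\label{lem:sim}
Suppose that a polynomial time reduction maps each instance $I$ of an $\NP$-hard problem to a labelled complete graph on $n$ vertices and numbers $k,\eps,\tau,q$, with $k$ and $1/\eps$ polynomially bounded. Suppose also that a deterministic polynomial time adversary, given $I$, answers up to $q$ adaptive queries, and that:
\begin{enumerate}
\item If $I$ is a yes-instance, then $\OPT\le\tau$, and the answers to any sequence of at most $q$ queries agree with some optimal $k$-clustering.
\item If $I$ is a no-instance, then $\OPT\ge\tau+\eps n^2/2$.
\end{enumerate}
If a deterministic query-FPTAS for $\MDA[k]$ or $\MA[k]$ makes at most $q$ queries on these inputs, then $\cP=\NP$.
\end{lemma}

\begin{proof}
Run the scheme against the adversary, and reject if it exceeds its time or query bound. Accept if and only if it returns a $k$-clustering of cost less than $\tau+\eps n^2/2$. No-instances are rejected. On a yes-instance the run coincides with a run against a valid oracle. So the scheme respects its bounds and, for either objective, returns a clustering of cost at most $\OPT+\eps\binom n2$.\qed
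\end{proof}

\subsection{Pools and Bins}

Let $E^+$ be the set of positive pairs. For a vertex set $C$, let $\nu(C)$ be the number of negative pairs inside $C$ minus the number of positive pairs inside $C$. Every clustering $\mathcal C$ satisfies
\begin{equation}\label{eq:cost}
\cost(\mathcal C)=|E^+|+\sum_{C\in\mathcal C}\nu(C).
\end{equation}
Let $X$ and $Y$ be disjoint vertex sets, called \emph{sides}, such that all pairs within a side are negative. A \emph{conflict} is a negative pair with one end on each side. If $C\subseteq X\cup Y$ has $x$ vertices in $X$, has $y$ vertices in $Y$, and contains $f$ conflicts, define
\[
\Phi(C)=(x-y)^2+4f .
\]
Then
\begin{equation}\label{eq:nu}
\nu(C)=\binom x2+\binom y2+f-(xy-f)=\frac{\Phi(C)-|C|}{2}.
\end{equation}
Call $C$ \emph{perfect} if $\Phi(C)=0$, that is, if it is balanced between the sides and has no conflicts.

\begin{lemma}\label{lem:clean}
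If the conflicts inside $C$ form a union of at most $b$ complete bipartite graphs, then $C$ can be made perfect by deleting at most $(b+1)\sqrt{\Phi(C)}$ vertices.
\end{lemma}

\begin{proof}
Each of these graphs has at most $f\le\Phi(C)/4$ edges, so its smaller side has at most $\sqrt{\Phi(C)}/2$ vertices. Deleting all the smaller sides removes every conflict and at most $b\sqrt{\Phi(C)}/2$ vertices. The imbalance is now at most $(1+b/2)\sqrt{\Phi(C)}$, and we remove it by at most that many further deletions.\qed
\end{proof}

A \emph{pool instance} with integer parameters $c,L\ge1$ has vertex set $X\cup Y$ and the following structure.
\begin{itemize}
\item Each side contains the same positive number of disjoint \emph{pools}. Each pool is partitioned into \emph{classes}. Let $M$ be the total number of classes.
\item Each pool owns some \emph{bins}, which are disjoint from the pools and from each other. Bin $j$ has a capacity $L_j\ge0$. It consists of a set $T_j$ of $L$ \emph{tags} on the side of its pool and a set $S_j$ of $L+L_j$ \emph{seats} on the other side. There are no other vertices.
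\item The size of a pool is $c$ plus the total capacity of its bins.
\item If pool $P$ owns bin $j$, all pairs between $S_j$ and $T_j\cup P$ are positive. Some pairs of classes on opposite sides are declared \emph{compatible}, and all pairs between them are positive. Every other pair is negative.
\item The number $k$ is the number of bins plus one.
\end{itemize}
Write $\Phi(\mathcal C)=\sum_{C\in\mathcal C}\Phi(C)$ and $\tau=|E^+|-n/2$. By \eqref{eq:cost} and \eqref{eq:nu},
\begin{equation}\label{eq:pool}
\cost(\mathcal C)=\tau+\Phi(\mathcal C)/2 .
\end{equation}
A \emph{standard} clustering has one conflict-free \emph{special cluster} consisting of $c$ vertices from each pool. For each bin $j$, it also has a cluster consisting of $T_j$, $S_j$ and $L_j$ vertices of the pool that owns $j$. All $k$ clusters are perfect, so a standard clustering is optimal and has cost $\tau$. The next lemma is a robust converse. For a pool instance we set $b=M+2\lceil\log_2k\rceil$.

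\begin{lemma}\label{lem:sound}
Let $\mathcal C$ be a $k$-clustering of a pool instance, and let $\Delta=(b+1)\sqrt{k\,\Phi(\mathcal C)}$. If $\Delta<\min\{c,L\}$, then some conflict-free set contains at least $c-\Delta$ vertices of every pool.
\end{lemma}

\begin{proof}
The conflicts that meet a given class form a complete bipartite graph. The remaining conflicts are exactly the pairs of bin vertices that lie on opposite sides and in different bins. Number the bins in binary. For each bit position and each $\sigma\in\{0,1\}$, join the bin vertices of $X$ whose bit is $\sigma$ to the bin vertices of $Y$ whose bit is $1-\sigma$. These complete bipartite graphs consist of conflicts and cover the remaining ones. Thus Lemma~\ref{lem:clean} applies to every cluster with the stated $b$. By Cauchy--Schwarz, we can make all clusters perfect with at most $\Delta$ deletions in total. We do so.

Suppose that a perfect set contains a tag of bin $j$, and let $P$ own $j$. Its part on the side opposite the tag is nonempty by balance, and lies in $S_j$ because there are no conflicts. Its other part therefore lies in $T_j\cup P$. Hence
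\begin{equation}\label{eq:tag}
\text{a perfect set that meets $T_j$ is contained in $S_j\cup T_j\cup P$.}
\end{equation}
Since $\Delta<L$, we can choose for each bin $j$ a cluster $C_j$ that still meets $T_j$. By \eqref{eq:tag} these $k-1$ clusters are distinct. Let $C^*$ be the remaining cluster, taken to be empty if there is none.

For a pool $P$, let $\hat P$ be the union of $P$ and the tags of its bins. Then $|\hat P|=c+\sum_j|S_j|$, where the sum is over the bins of $P$. The cluster $C_j$ meets $\hat P$ only if $P$ owns $j$, and then in at most $|S_j|$ vertices by balance. So $|C^*\cap\hat P|\ge c-\Delta>0$ for every pool $P$. There are at least two pools, so \eqref{eq:tag} shows that $C^*$ contains no tag. Thus $C^*$ is the required set.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We reduce from $3$-colourability~\cite{GJ}. Let $H$ be a graph on $[m]$. Let $d$ and $L$ be positive integers, to be chosen later, and put $D=30md$ and $c=L$.

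For each $i\in[m]$ there are pools $P_i\subseteq X$ and $Q_i\subseteq Y$. Each pool owns $D$ bins of capacity $L$, so it has $(D+1)L$ vertices. It is split into three classes, one for each colour, each of size at least $10mdL$. Class $\sigma$ of $P_i$ and class $\sigma'$ of $Q_{i'}$ are compatible except in two cases:
\begin{itemize}
\item $i=i'$ and $\sigma\ne\sigma'$;
\item $ii'$ is an edge of $H$ and $\sigma=\sigma'$.
\end{itemize}
This pool instance has $k=2mD+1$, $n=2mL(4D+1)\le5kL$ and $M=6m$. We set
\[
\eps=\frac1{25(b+1)^2k^3},\qquad q=md^2L .
\]

\begin{lemma}\label{lem:no}
If $H$ is not $3$-colourable, then $\OPT\ge\tau+\eps n^2/2$.
\end{lemma}

\begin{proof}
Suppose that a conflict-free set meets every pool, and pick one of its vertices from each. The vertices picked from $P_i$ and $Q_i$ have the same colour, and these colours form a proper colouring of $H$. So no such set exists. Lemma~\ref{lem:sound} then gives $\Delta\ge L$ for every $k$-clustering $\mathcal C$. Hence $\Phi(\mathcal C)\ge L^2/((b+1)^2k)\ge\eps n^2$, and we apply \eqref{eq:pool}.\qed
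\end{proof}

We now describe the adversary. It may permanently \emph{pin} a pool vertex to a bin of its pool. Unpinned pool vertices are \emph{free}. The \emph{members} of a bin are its tags, its seats and the vertices pinned to it. A bin is \emph{open} if fewer than $L$ vertices are pinned to it, and \emph{closed} otherwise.

The \emph{degree} of a vertex is the number of queries so far that involve it. Two vertices are \emph{neighbours} if they have been queried together. The \emph{load} of a bin is the total degree of its members. A free vertex \emph{fits} a bin of its pool if it has no neighbour among the members.

The adversary answers Yes exactly when both vertices are members of the same bin. After each answer it applies the following rules until neither applies.
\begin{description}
\item[(R1)] If an open bin has load greater than $dL$, pin free vertices to it one at a time, each fitting when it is pinned, until the bin is closed.
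\item[(R2)] If a free vertex has degree at least $d$, pin it to an open bin that it fits.
\end{description}

\begin{lemma}\label{lem:rules}
During the first $q$ queries, at most $4mdL$ vertices are pinned and the rules can always be carried out.
\end{lemma}

\begin{proof}
The degrees sum to at most $2q$. So (R2) is triggered at most $2q/d$ times. Bins have disjoint sets of members and loads never decrease, so (R1) is triggered at most $2q/(dL)$ times. Hence at most $4q/d=4mdL$ vertices are pinned, and at most $4md$ bins are closed.

Just before a query, free vertices have degree less than $d$ and open bins have load at most $dL$. While the rules are applied after that query, free vertices have degree at most $d$. A bin that is still open has gained fewer than $L$ of them, so its load is at most $dL+2+(L-1)d\le3dL$.

In (R1), therefore, at most $4mdL+3dL$ vertices of the pool are pinned or fail to fit, and the pool has more than $30mdL$ vertices. In (R2), at most $4md+d$ of the $30md$ bins of the pool are closed or contain a neighbour of the vertex.\qed
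\end{proof}

The adversary clearly runs in polynomial time. Every pair answered Yes consists of members of one bin. No pair answered No ever does, because vertices are pinned only where they fit.

\begin{lemma}\label{lem:yes}
If $H$ is $3$-colourable, the answers to any sequence of at most $q$ queries agree with some standard clustering.
\end{lemma}

\begin{proof}
Consider the state after the last query has been processed. Fix a proper colouring of $H$, and select in $P_i$ and in $Q_i$ the class of the colour of $i$. Selected classes on opposite sides are compatible.

We greedily choose $L$ free vertices from each of the $2m$ selected classes, so that no two chosen vertices are neighbours. At any step, at most $4mdL$ vertices are pinned. At most $2mL(d+1)\le4mdL$ vertices are chosen or are neighbours of chosen vertices. Each class has at least $10mdL$ vertices, so the process succeeds. The chosen vertices form the special cluster, which contains no queried pair.

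Call the other free vertices \emph{movable}. Distribute them among the open bins of their pools so that every bin holds exactly $L$ pool vertices. Every such distribution gives a standard clustering that agrees with all Yes answers. Call a pair \emph{bad} if it was answered No and lies in one bin. Take a distribution with the fewest bad pairs.

Suppose that a bad pair exists. It contains a movable vertex $v$, which lies in some open bin $j$. The members of $j$ have total degree at most $dL$, and so do the movable vertices placed in $j$. Among the vertices of the pool of $v$:
\begin{itemize}
\item at most $4mdL+L$ are not movable;
\item at most $dL$ lie in a bin that contains a neighbour of $v$;
\item at most $2dL$ have a neighbour in bin $j$.
\end{itemize}
These numbers sum to at most $8mdL$, so some vertex $w$ of the pool is of none of the three kinds. Note that $w$ is not in bin $j$, since $j$ contains a neighbour of $v$. After we swap $v$ and $w$, neither is in a bad pair. This reduces the number of bad pairs, a contradiction.\qed
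\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
We have $nk\le(10mDL)(3mD)=27000\,m^3q$. Recall that $b=6m+2\lceil\log_2k\rceil$. Choose $d$ polynomial in $m$ and so large that
\[
k^\gamma\ge\max\{27000\,m^3,\ 25(b+1)^2\},
\]
and let $L=k^{\lceil a\rceil}$. The instance has size polynomial in $m$, and it satisfies $n\ge k^a$, $\eps\ge k^{-3-\gamma}$ and $q\ge nk^{1-\gamma}$. Lemmas~\ref{lem:no}, \ref{lem:rules} and~\ref{lem:yes} verify the hypotheses of Lemma~\ref{lem:sim}.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixedk}}

\subsubsection{The case $k\ge3$.}
Given a bipartite graph $H$ with $m$ vertices on each side and an integer $1\le t\le m$, it is $\NP$-hard to decide whether $H$ contains $K_{t,t}$~\cite[Problem GT24]{GJ}.

We build a pool instance with $L$ even, $c=(2t-1)L$, and one pool on each side. Each vertex of $H$ gives a class of size $2L$ in the pool on its side. Classes are compatible when their vertices are adjacent in $H$. Each pool owns one \emph{main} bin of capacity $2mL-c$, and one pool also owns $k-3$ bins of capacity $0$. Then $n\le(8m+2k)L$. We set $q=L/2$ and $\eps=1/((b+1)^2k(8m+2k)^2)$.

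The adversary answers as if each bin were a cluster and every pool vertex lay in the main bin of its pool. The queries touch at most $L$ vertices. If $H$ contains $K_{t,t}$, then on each side its $t$ classes contain at least $2tL-L=c$ untouched vertices. Taking $c$ of them on each side as the special cluster gives a standard clustering that agrees with all answers.

Conversely, suppose that some $k$-clustering has $\Delta<L$. Lemma~\ref{lem:sound} gives a conflict-free set with more than $(2t-2)L$ vertices in each pool. It meets at least $t$ classes on each side, so $H$ contains $K_{t,t}$. On a no-instance, therefore, every $k$-clustering has $\Phi(\mathcal C)\ge L^2/((b+1)^2k)\ge\eps n^2$.

Both $1/\eps$ and $n/q$ are bounded by polynomials in $m$ that do not depend on $L$. We choose $L$ polynomial in $m$ so that $n^\gamma$ exceeds both, and apply Lemma~\ref{lem:sim}.

\subsubsection{The case $k=2$.}
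We reduce from deciding whether a graph $H$ on $[m]$ has independence number $\alpha(H)\ge t$. Let $A$ be the adjacency matrix of $H$. The Motzkin--Straus theorem~\cite{MS} states that $p^{\top}(I+A)p\ge(\sum_ip_i)^2/\alpha(H)$ for every nonnegative vector $p$.

We first build an instance with weights in $\{-1,0,1\}$ on $B=4mN$ \emph{nodes}, where $N$ is a multiple of $4$. There is a set $V_i$ of $N$ nodes for each $i\in[m]$, and a set $R$ of $3mN$ nodes. The weight $w_{uv}$ is $-1$ inside each $V_i$, and between $V_i$ and $V_{i'}$ when $ii'$ is an edge. It is $+1$ inside $R$, and between $V_i$ and a fixed set of $N\deg_H(i)$ nodes of $R$. All other weights are $0$. For $z\in\{\pm1\}^B$, let $F(z)=\sum_{u\ne v}w_{uv}z_uz_v$. Sums over pairs are ordered in this proof.

\begin{lemma}\label{lem:weighted}
We have $\max F=F(\one)+N^2\alpha(H)$. For any set of at most $N/2$ nodes, some maximiser equals $+1$ on the whole set.
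\end{lemma}

\begin{proof}
Suppose that $z$ is not constant on $R$, and flip the smaller of its two sign classes $S\subset R$. The pairs inside $R$ gain $4|S|(3mN-|S|)\ge6mN|S|$, and the other pairs lose at most $4mN|S|$. So maximisers are constant on $R$. As $F(z)=F(-z)$, we may assume that $z=+1$ on $R$.

Let $p_i$ be the number of nodes of $V_i$ with sign $-1$, and let $Z_i=N-2p_i$. Up to an additive constant, $F(z)$ equals $-Z^{\top}(I+A)Z+2N\sum_i\deg_H(i)Z_i$. Expanding gives
\[
F(z)=F(\one)+4N\sum_ip_i-4p^{\top}(I+A)p\le F(\one)+N^2\alpha(H),
\]
where the inequality uses Motzkin--Straus. Equality holds if $p_i=N/2$ on a maximum independent set and $p_i=0$ elsewhere. The nodes with sign $-1$ can then be chosen outside the given set.\qed
\end{proof}

We next remove the zero weights in a way that preserves exact optimality. Let $s$ be a power of two with $B<s\le2B$. Give the nodes $u$ distinct nonconstant rows $h_u$ of the Sylvester--Hadamard matrix of order $s$. These rows are orthogonal to each other and to $\one$. The vertices of the final instance are the $n=Bs$ pairs $(u,i)$ with $i\in[s]$. The label between $(u,i)$ and $(v,j)$ is $+1$ if $u=v$. For $u\ne v$, it is $w_{uv}$ if $w_{uv}\ne0$, and $h_v(i)h_u(j)$ otherwise.

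View a $2$-clustering as a vector $x\in\{\pm1\}^n$ with blocks $x_u\in\{\pm1\}^s$. Its cost is $\frac12\binom n2-\frac14\Gamma(x)$, where
\begin{align*}
\Gamma(x)={}&\sum_u\bigl(\langle\one,x_u\rangle^2-s\bigr)+\sum_{u\ne v,\ w_{uv}=0}\langle h_v,x_u\rangle\langle h_u,x_v\rangle\\
&+\sum_{u\ne v}w_{uv}\langle\one,x_u\rangle\langle\one,x_v\rangle .
\end{align*}
The second sum is at most $\sum_u\sum_v\langle h_v,x_u\rangle^2$ by the AM--GM inequality. By Bessel's inequality, the first two sums together are then at most $B(s^2-s)$. The third is at most $s^2\max F$, because $F$ is multilinear. Both bounds are attained when $x_u=z_u\one$ for a maximiser $z$ of $F$.

Hence every maximiser of $F$ gives an optimal $2$-clustering. Let $\tau_0$ be the cost of the clustering with a single cluster, and let $\eps=1/(32m^2)$. Then
\[
\OPT=\tau_0-\alpha(H)s^2N^2/4=\tau_0-\alpha(H)\,\eps n^2/2 .
\]
We take $\tau=\tau_0-t\eps n^2/2$ and $q=N/4$, and the adversary always answers Yes. The queries touch the blocks of at most $N/2$ nodes. By Lemma~\ref{lem:weighted}, the answers agree with an optimal clustering.

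Finally, $n\le2B^2=N^2/\eps$, so $q\ge\sqrt{\eps n}/4\ge\sqrt n/(32m^2)$. Choose $N$ polynomial in $m$ with $n^\gamma\ge32m^2$. Then $\eps\ge n^{-\gamma}$ and $q\ge n^{1/2-\gamma}$, and Lemma~\ref{lem:sim} completes the proof of Theorem~\ref{thm:fixedk}.\qed

\subsection{Proof of Theorem~\ref{thm:fixedeps}}

For constant $\eps$ we need a sparser construction. We start from the gap version of $3$-dimensional matching.

\begin{theorem}[Petrank~\cite{Pet}]\label{thm:petrank}
There are constants $r\ge3$ and $0<\eta<1$ for which the following problem is $\NP$-hard. We are given disjoint sets $U_1,U_2,U_3$ of size $m$ and triples $\mathcal T\subseteq U_1\times U_2\times U_3$, with each element in at most $r$ triples. We must distinguish whether $\mathcal T$ contains $m$ disjoint triples or every family of disjoint triples has size at most $(1-\eta)m$.
\end{theorem}

Let $\deg(e)$ be the number of triples that contain the element $e$. We may assume $\deg(e)\ge1$, since otherwise there is no perfect matching. Let $N$ and $1\le c\le N/4$ be integers, and let $K=3rN$ and $k=3m$.

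For each triple $t=(t_1,t_2,t_3)$, create sets $X_t$ and $Y_t$ of $N$ vertices each. For each element $e$, create an \emph{anchor} $R_e$. It has $K$ vertices if $e\in U_3$. Otherwise it has $K+\lambda_e$ vertices, where $\lambda_e=\deg(e)N-c$. The positive pairs are those inside an anchor and those in
\[
X_t\times Y_t,\qquad X_t\times(R_{t_1}\cup R_{t_3}),\qquad Y_t\times(R_{t_2}\cup R_{t_3})\qquad(t\in\mathcal T).
\]
The \emph{home} of a vertex of $X_t$ is $R_{t_1}$, and the home of a vertex of $Y_t$ is $R_{t_2}$. We have $n\le14rmN$, and each vertex is in at most $9rN$ positive pairs. So
\begin{equation}\label{eq:size}
n/k\le5rN,\qquad |E^+|\le63r^2mN^2 .
\end{equation}
Call a clustering \emph{tidy} if no anchor is split, each cluster contains exactly one anchor, and every other vertex is joined positively to the anchor of its cluster.

\begin{lemma}\label{lem:tidy}
Every clustering that has minimum cost among all clusterings is tidy. In particular, it has $k$ clusters.
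\end{lemma}

\begin{proof}
Define the \emph{pull} of a cluster on a vertex $v$ as the number of positive pairs minus the number of negative pairs between $v$ and the other vertices of that cluster. Moving $v$ lowers the cost by the increase in pull.

Suppose that two vertices $u,v$ of one anchor lie in different clusters. They have the same labels to all other vertices, and $uv$ is positive. So the gain from moving $u$ to the cluster of $v$ and the gain from moving $v$ to the cluster of $u$ sum to $2$. One of them is positive. Hence no anchor is split.

If a cluster contains two anchors, make one of them a cluster of its own. Each of its vertices has at least $K$ negative pairs and at most $2rN<K$ positive pairs with the rest of the old cluster, so the cost falls.

Now let $v$ be a non-anchor vertex. If its cluster has an anchor joined negatively to $v$, the pull is at most $N-K<0$, and $v$ is better off alone. It follows that the cluster of its home contains at most $rN$ non-anchor vertices, and so has pull at least $K-rN>N$ on $v$. A cluster without an anchor has pull at most $N$, so $v$ cannot be in one.\qed
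\end{proof}

Consider a tidy clustering. For $e\in U_1\cup U_2$, let $o_e$ count the vertices with home $R_e$ that are outside its cluster. For $e\in U_3$, let $C_e$ be the set of non-anchor vertices in the cluster of $R_e$. With sides $X=\bigcup_tX_t$ and $Y=\bigcup_tY_t$, define
\[
\Psi=\sum_{e\in U_1\cup U_2}(c-o_e)^2+\sum_{e\in U_3}\Phi(C_e).
\]

\begin{lemma}\label{lem:psi}
Every tidy clustering has cost $\tau+\Psi/2$, where $\tau$ depends only on the instance and is computable in polynomial time. On a no-instance of Theorem~\ref{thm:petrank}, every tidy clustering has $\Psi\ge\eta^2c^2m/(r+3)^2$.
\end{lemma}

\begin{proof}
We use \eqref{eq:cost}. Pairs inside anchors contribute a constant. Let the cluster of $R_e$ have $g_e$ non-anchor vertices. If $e\in U_1\cup U_2$, its remaining pairs contribute
\[
\binom{g_e}2-g_e(K+\lambda_e)=\tfrac12(g_e-\lambda_e)^2-\tfrac12\lambda_e^2-(K+\tfrac12)g_e,
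\]
and $g_e-\lambda_e=c-o_e$. If $e\in U_3$, they contribute $\frac12\Phi(C_e)-(K+\frac12)g_e$ by \eqref{eq:nu}. Since $\sum_eg_e=2N|\mathcal T|$, the first claim follows.

The conflicts inside $C_e$ form a union of at most $r$ complete bipartite graphs, one for each $X_t$ with $t_3=e$. By Lemma~\ref{lem:clean} and Cauchy--Schwarz, deleting at most $(r+1)\sqrt{m\Psi}$ vertices makes every $C_e$ perfect. Each $C_e$ that is still nonempty then lies in $X_t\cup Y_t$ for a single triple $t$. Let $\mathcal T'$ be the set of these triples. Their third coordinates are distinct, so $|\mathcal T'|\le m$.

Suppose that $\mathcal T'$ leaves $h_1$ elements of $U_1$ and $h_2$ elements of $U_2$ uncovered, and let $h=h_1+h_2$. For an uncovered element $e$, all the vertices counted by $o_e$ were deleted. Hence
\[
hc\le\sum_{e\in U_1\cup U_2}|c-o_e|+(r+1)\sqrt{m\Psi}\le(r+3)\sqrt{m\Psi}.
\]
For $i=1,2$, we can make the $i$th coordinates distinct by discarding at most $|\mathcal T'|-(m-h_i)$ triples. This leaves at least $2m-|\mathcal T'|-h\ge m-h$ disjoint triples. On a no-instance we get $h\ge\eta m$, which gives the second claim.\qed
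\end{proof}

\begin{proof}[of Theorem~\ref{thm:fixedeps}]
Let $\Lambda=12r(r+3)/\eta$, $\eps_0=(8\Lambda)^{-2}$ and $\kappa=1/(16\Lambda)$. Take $N\ge\max\{k^a,1/\eps\}$ polynomial in $m$, and an integer $c$ with $\Lambda\sqrt\eps N\le c\le2\Lambda\sqrt\eps N$. Then $c\le N/4$. Let $q$ be the query bound of the algorithm. By \eqref{eq:size}, $q\le\kappa n/k\le N/8$.

We run the algorithm within its time bound, and answer its queries according to the tidy clustering in which every non-anchor vertex is at home. We accept if the output has cost at most $\tau+63\eps r^2mN^2$. On a no-instance, Lemmas~\ref{lem:tidy} and~\ref{lem:psi} show that every clustering, with any number of clusters, has cost at least $\tau+72\eps r^2mN^2$. So we reject.

On a yes-instance, fix $m$ disjoint triples. For each of them, say $t$, move uniformly random $c$-subsets of $X_t$ and of $Y_t$ from their homes to the cluster of $R_{t_3}$, with all choices independent. The resulting random clustering $\mathcal O$ has $\Psi=0$, so it is optimal. Its cost $\tau$ is at most $|E^+|$, the cost of the clustering into singletons. By \eqref{eq:size}, we accept every $(1+\eps)$-approximate output.

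Fix the random bits of the algorithm. The first $q$ queries of the simulated run touch at most $2q\le N/4$ vertices. Expose these one at a time. Given that the earlier ones are not moved in $\mathcal O$, each is moved with probability at most $4c/(3N)\le1/3$. So none is moved with probability at least
\[
\Bigl(1-\frac{4c}{3N}\Bigr)^{2q}\ge e^{-4cq/N}\ge e^{-8\Lambda\sqrt\eps\,q}>0.
\]
In that event the simulated run is identical to the run with oracle $\mathcal O$.

For a deterministic algorithm, the simulated run is thus a run with a valid oracle, and we accept. This gives $\cP=\NP$. In the randomized case, the probability above is at least $\sqrt\delta$. If the simulation rejects with probability $p$, then the algorithm fails against $\mathcal O$ with probability at least $p\sqrt\delta$. Hence $p\le\sqrt\delta\le1/2$, which gives $\NP=\RP$. Lemma~\ref{lem:tidy} shows that the instances satisfy the promise in the last sentence of the theorem.\qed
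\end{proof}

\section{A Deterministic Algorithm in the SSAC Framework}\label{sec:upper}

The algorithm combines two known ideas. Cut sparsifiers were used for correlation clustering by Ahn et al.~\cite{Ahn}. Placing the largest items optimally and the others greedily goes back to Graham~\cite{Gra}.

\begin{theorem}[Batson, Spielman and Srivastava~\cite{BSS}]\label{thm:bss}
Given a graph on $n$ vertices and $0<\theta<1$, one can deterministically find, in time $\poly(n,1/\theta)$, a nonnegatively weighted subgraph with $O(n/\theta^2)$ edges in which the weight of every cut is between $1$ and $1+\theta$ times its size in the graph.
\end{theorem}

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
$\mathsf{DetMinDisAgree}(k,\eps)$

Constants: $\theta=\eps/4$ and $h=1+\lceil\sqrt{3/\eps}\,\rceil$.

\smallskip
(1) Apply Theorem~\ref{thm:bss} to the graph of positive pairs, and query every edge of the subgraph.

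(2) Let $\mathcal P$ be the partition of the vertices into the connected components of the edges answered Yes. Call its members \emph{parts}.

(3) Take the $hk$ largest parts, or all parts if there are fewer. Group them as the oracle does, by running the trivial algorithm on one vertex from each. This gives clusters $C_1,\dots,C_k$, some possibly empty.

(4) Add each remaining part to a currently smallest cluster, and return $\mathcal C=\{C_1,\dots,C_k\}$.
\end{minipage}}
\end{center}

\begin{proof}[of Theorem~\ref{thm:upper}]
The algorithm runs in polynomial time and makes $O(n/\theta^2)+hk^2$ queries. Let $\cut(\cdot)$ count the positive pairs separated by a partition. Then
\begin{equation}\label{eq:cut}
\cost(\mathcal C)=2\,\cut(\mathcal C)+\tfrac12\sum_i|C_i|^2-\tfrac n2-|E^+|,
\end{equation}
and the same formula holds for the oracle's clustering $\mathcal O=\{O_1,\dots,O_k\}$.

The partition $\mathcal P$ refines $\mathcal O$, and the two separate the same edges of the subgraph. The weight separated by a partition is half the sum of the cut weights of its members, so Theorem~\ref{thm:bss} applies to partitions as well. Since $\mathcal P$ also refines $\mathcal C$,
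\begin{equation}\label{eq:cuts}
\cut(\mathcal C)\le\cut(\mathcal P)\le(1+\theta)\,\cut(\mathcal O)\le\cut(\mathcal O)+\theta\,\OPT .
\end{equation}

If there are at most $hk$ parts, then $\mathcal C=\mathcal O$. Otherwise, let $s$ be the size of the smallest part taken in step (3). Number the clusters so that $C_i$ and $O_i$ contain the same parts from that step, and let $\lambda=\min_i|C_i|$ at the end. If $C_i$ received a part in step (4), then $0\le|C_i|-\lambda\le s$. If it did not, then $\lambda\le|C_i|\le|O_i|$. As $\sum_i|C_i|=\sum_i|O_i|$, we get
\[
\sum_i|C_i|^2-\sum_i|O_i|^2=\sum_i\bigl((|C_i|-\lambda)^2-(|O_i|-\lambda)^2\bigr)\le ks^2 .
\]

By convexity, at least $k\binom h2$ pairs of parts from step (3) share a cluster of $\mathcal O$. So at least $k\binom h2s^2$ vertex pairs are together in $\mathcal O$ and separated by $\mathcal P$. At most $\OPT$ of these are negative, and by \eqref{eq:cuts} at most $\theta\,\OPT$ are positive. Hence
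\[
\frac{ks^2}2\le\frac{(1+\theta)\OPT}{h(h-1)}\le\frac\eps2\,\OPT .
\]
Now \eqref{eq:cut} and \eqref{eq:cuts} give $\cost(\mathcal C)\le(1+2\theta+\eps/2)\OPT=(1+\eps)\OPT$.

For $\MA[k]$, a random $2$-clustering shows that $\OPT\le\frac12\binom n2$. So $\OPT$ is at most the optimal number of agreements. Running the algorithm with $\eps/2$ therefore achieves at least a fraction $1-\eps/2\ge1/(1+\eps)$ of that number.\qed
\end{proof}

\section{Conclusion and Open Problems}

Assuming $\cP\neq\NP$, the randomness in Theorem~\ref{thm:abj} cannot be removed, and a deterministic query-FPTAS needs almost as many queries in the worst case as it takes to learn the oracle's clustering.

Three questions remain. First, our bound $nk^{1-\gamma}$ holds at $\eps=k^{-3-\gamma}$, while $o(nk)$ queries suffice when $\eps\sqrt k\to\infty$ and $n\ge k^2$. We do not know where the transition lies. Second, for $k=2$ there is a gap between $n^{1/2-\gamma}$ and the trivial $n-1$. Third, all our hard instances have many optimal clusterings, and the proofs use the fact that the algorithm cannot choose which one the oracle follows. We do not know whether randomness is needed when the optimal clustering is unique.

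\end{document}
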